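# Minimax Coverage after Subgroup Merging in Covariate-adjusted Response-adaptive Randomization Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When several patient subgroups appear to share the largest treatment effect, a trial can merge them and report the usual Wald interval for the merged population. Existing justifications of this practice assume that all other subgroups are well separated from the best. We ask whether a better merging rule can make that assumption unnecessary. A rule has resolution $h$ if it keeps every best subgroup and discards every subgroup that is worse by $h$ or more. For normal outcomes, we determine the largest worst-case coverage attainable by any covariate-adjusted response-adaptive (CARA) design combined with any such rule. Asymptotically it equals $\mathbb P(|G+K_*/h|\le z_{1-\alpha/2})$, where $G$ is standard normal and $K_*$ is an explicit function of the subgroup proportions and variances. Three conclusions follow: (i) Nominal coverage is attainable exactly when $h/K_*\to\infty$. (ii) For $m$ subgroups of equal size and standard error $\sigma$, $K_*=1.609\ldots\sigma\sqrt m$. (iii) For rules that respect the empirical ranking, the sharp constant is $2$, so an optimal rule must sometimes keep a subgroup while discarding one that looks better. A two-stage design followed by randomized elimination attains the optimum.

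## 1 Introduction

A trial that searches for the patients who benefit most from a treatment often finds several subgroups with similar estimated effects. Li, Wang and Wei [1] propose a CARA design that estimates this tie set, merges its members, and analyzes the merged population as if it had been specified in advance. Their proof of validity uses a separation condition (Assumption 3 in their appendix), under which the estimated set is eventually nonrandom. Without separation, a subgroup near the edge of the tie window is admitted when its estimation error is favorable, and the merged estimate is biased upward.

The investigator can still decide how to treat subgroups that are almost tied. We ask how much of the bias this freedom can remove. To our knowledge, this optimization over merging rules has not been studied. We make two contributions.

1. On the design side, we construct a rule that eliminates subgroups at random according to truncated exponential laws and stops at an explicit balance point (Section 4). The usual estimator and interval are left unchanged.
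2. On the theoretical side, we bound the coverage of this procedure without any separation condition (Theorem 1). No adaptive design and merging rule has a better guarantee (Theorem 2). The bounds match, including constants, for unequal proportions and variances. We also find the exact cost of respecting the empirical ranking (Theorem 3).

Cut-off rules for retaining the best population go back to Gupta [2]. Estimated near-tie sets are used for inference on ranks and ordered parameters in [3, 4, 5], under conditions on the gaps. The argument of [6] for unadjusted intervals after the lasso also rests on an asymptotically nonrandom selection. Such pointwise guarantees need not be uniform [7]. Our guarantees hold uniformly over all treatment effects, and our selected set can remain random in the limit.

A second line of work corrects the interval for selection. It includes conditional and hybrid intervals [8], intervals that adapt to the number of plausible winners [9, 10], corrections after subgroup search [11], and inference after randomized selection [12, 13, 14]. Stability and information bounds [15, 16] give sufficient conditions for a correction to be small. We give a necessary and sufficient condition for no correction to be needed after merging, and the exact loss when it fails.

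The closest precedent for our impossibility result is the fingerprinting argument of Steinke and Ullman [17]. They use a product prior and integration by parts to show that accurate selection must correlate with sampling error, which gives the optimal order of sample complexity for private selection. We borrow this idea. An exact coverage bound further requires a least favorable prior and a distributional analysis that remains valid under adaptive allocation. Our construction also uses randomized rounding from replicable learning [18] and Stein's two-stage argument [19].

## 2 Formulation of the experiment

There are $m\ge2$ subgroups, and subgroup $j$ contains $n_j=Np_j$ of the $N$ participants. Subgroup labels and arrival order are fixed. Participants are independent, and in subgroup $j$,
$$Y(d)\sim\mathcal N(\mu_{jd},v_{jd}),\qquad v_{jd}>0,\quad d\in\{0,1\}.$$
The subgroup treatment effect is $\tau_j=\mu_{j1}-\mu_{j0}$. Limits are taken as $N\to\infty$. All quantities may depend on $N$, except $\alpha\in(0,1)$ and $\delta\in(0,1/2)$.

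A *design* assigns each participant to an arm using past data and independent random numbers. It is *feasible* if the final arm counts satisfy $n_{jd}\ge\delta n_j$. Any number of stages is allowed.

Let $\hat\tau_j$ be the difference in sample means, and define
$$\sigma_j^2=\frac{v_{j1}}{n_{j1}}+\frac{v_{j0}}{n_{j0}},\qquad 
\sigma_{*j}^2=\frac1{n_j}\min_{\delta\le e\le1-\delta}\Big(\frac{v_{j1}}e+\frac{v_{j0}}{1-e}\Big),\qquad \bar\sigma=\max_j\sigma_{*j}.$$
Feasibility gives $\sigma_{*j}^2\le\sigma_j^2\le\sigma_{*j}^2/\delta$. We obtain $\hat\sigma_j$ from $\sigma_j$ by substituting sample variances.

For a nonempty set $S$ of subgroups, put $p_S=\sum_{j\in S}p_j$ and
$$\tau_S=\frac{\sum_{j\in S}p_j\tau_j}{p_S},\qquad \hat\tau_S=\frac{\sum_{j\in S}p_j\hat\tau_j}{p_S},\qquad \hat W(S)^2=\sum_{j\in S}p_j^2\hat\sigma_j^2 .$$
With $z=\Phi^{-1}(1-\alpha/2)$, the interval of [1, Eqs. (9)–(11)] is
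$$\mathrm{CI}(S)=\big[\hat\tau_S\pm z\,\hat W(S)/p_S\big].\tag{1}$$

## 3 Design objective for inference after merging

Let $\tau_{\max}=\max_j\tau_j$ and $\mathcal T_1=\{j:\tau_j=\tau_{\max}\}$. A *merging rule* returns a nonempty set $\hat{\mathcal T}$ using the whole trial history and independent random numbers. It has *resolution $h$* if
$$\inf_\mu\mathbb P_\mu\big(\mathcal T_1\subseteq\hat{\mathcal T}\subseteq\{j:\tau_j>\tau_{\max}-h\}\big)\to1.\tag{2}$$
Subject to (2), we choose the design and the rule to maximize
$$\mathcal C=\inf_\mu\mathbb P_\mu\big(\tau_{\hat{\mathcal T}}\in\mathrm{CI}(\hat{\mathcal T})\big).$$
The target $\tau_{\hat{\mathcal T}}$ is the effect in the population actually reported. With probability tending to one, it is within $h$ of $\tau_{\max}$. If every inferior subgroup is at least $h$ below the best, it also coincides with the target $\tau_{\mathcal T_1}$ of [1].

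A wide window alone does not solve the problem. Consider the *balanced setting*, in which $p_j=1/m$, all $v_{jd}$ are equal, and allocation is one-to-one. Then $\hat\tau_j=\tau_j+\sigma\xi_j$ with independent standard normal $\xi_j$. Suppose we keep $\{j:\hat\tau_j\ge\max_i\hat\tau_i-c\}$ for a nonrandom $c\gg\sigma\sqrt{\log m}$.

At $\tau=(c,0,\dots,0)$, this set equals $\{j:\xi_j\ge\xi_1\}$ with probability tending to one. As $m\to\infty$, the law of large numbers shows that the standardized merged error is
$$\sqrt m\,\big\{\phi(\xi_1)/\sqrt{1-\Phi(\xi_1)}+o_p(1)\big\}.$$
Hence $\mathcal C\to0$, however large $c$ is.

The best achievable coverage is governed by
$$K(\sigma)=2\sup_{\theta>0}\Big\{\sum_{j=1}^m\sigma_j^2\,\psi(\theta p_j)\Big\}^{1/2},\qquad \psi(s)=\frac{s^2}{e^s-1}.\tag{3}$$
We write $K_*=K(\sigma_*)$ and $\Psi(b)=\Phi(z-b)-\Phi(-z-b)$. On $[0,\infty)$, the function $\Psi$ decreases strictly from $1-\alpha$ to $0$.

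## 4 Proposed design: merging by randomized elimination

### 4.1 Design strategy

Let $g_s$ be the distribution function given on $[0,1]$ by
$$g_s(y)=\frac{e^{sy}-1}{e^s-1}.$$
The corresponding densities have a monotone likelihood ratio, so $g_s(y)$ is nonincreasing in $s$.

**Algorithm 1 (Two-stage CARA design).**

1. In each subgroup, randomize the first $2\lceil\delta n_j\rceil$ participants equally between the arms and compute the sample variances.
2. Choose feasible final counts that minimize the resulting estimate of $\sigma_j^2$. Randomize the remaining participants to reach these counts.
3. Obtain $\hat{\mathcal T}$ from Algorithm 2.

**Algorithm 2 (Randomized elimination).** The inputs are $(\hat\tau_j,\hat\sigma_j,p_j)_{j\le m}$ and $h$.

1. With $\hat\sigma_{\max}=\max_j\hat\sigma_j$, set
$$\eta=\min\{1/8,(\hat\sigma_{\max}\log m/h)^{1/3}\},\qquad h_0=(1-4\eta)h,\qquad \kappa=K(\hat\sigma)/2+\eta h_0.$$
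2. Independently draw uniform $U_0,\dots,U_m$ on $(0,1)$ and standard exponential $E_1,\dots,E_m$.
3. Round $\max_j\hat\tau_j-\eta h$ down to the grid $\eta h(U_0+\mathbb Z)$, and call the result $R$.
4. Define scores and a decreasing family of sets by
$$y_j=1+\frac{\hat\tau_j+\hat\sigma_{\max}E_j/\eta-R}{h_0},\qquad S(\theta)=\{j:U_j\le g_{\theta p_j}(y_j)\}.$$
5. Let $\theta_k=(1+\eta)^k\kappa/\hat W(\{1,\dots,m\})$. Return $S(\theta_k)$ for the first $k\ge0$ with $\theta_k\hat W(S(\theta_k))\ge\kappa$.

The subgroup with the largest estimate has $y_j>1$ and is never removed, so the algorithm terminates.

### 4.2 Statistical inference

We report $\mathrm{CI}(\hat{\mathcal T})$ from (1) without adjustment. The following heuristic explains the construction, and Appendix B gives the proof.

By Stein's identity, subgroup $j$ contributes about $p_j\sigma_j^2g'_{\theta p_j}/h$ to the expected total error of the retained set. The slope $g_s'=sg_s+s/(e^s-1)$ is affine in the retention probability. Summing over subgroups therefore bounds the standardized bias by approximately
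$$\frac1h\Big(T+\frac{K^2}{4T}\Big),\qquad T=\theta\hat W(S(\theta)).$$
This bound depends on the unknown effects only through the observable $T$. Step 5 stops near its minimizer $T=K/2$, where it equals $K/h$.

## 5 Theoretical investigation

**Assumption 1 (Subgroup sizes).** $\min_jn_j/\log m\to\infty$.

**Assumption 2 (Resolution).** $\bar\sigma\log m/h\to0$.

Assumption 1 allows all variances to be estimated simultaneously. Assumption 2 makes every individual estimation error small relative to $h$. Neither restricts the treatment effects, and $m$ may be fixed or growing.

**Theorem 1 (Attainable coverage).** *Under Assumptions 1 and 2, Algorithm 1 has resolution $h$ and*
$$\mathcal C\ge\Psi(K_*/h)-o(1).$$

Theorem 1 requires no knowledge of the variances or the gaps. For fixed $m$, it gives uniformly nominal coverage whenever $h/\bar\sigma\to\infty$.

**Theorem 2 (Optimality over designs and rules).** *Under Assumptions 1 and 2, every feasible design and merging rule with resolution $h$ satisfy*
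$$\mathcal C\le\Psi(K_*/h)+o(1),$$
*even if they use the true variances.*

Theorem 2 allows merging at interim stages and allocation driven by estimated effects. Neither can improve on Algorithm 1. The two theorems give the following threshold.

**Corollary 1 (Critical resolution).** *Under Assumptions 1 and 2, $\mathcal C\to1-\alpha$ is attainable at resolution $h$ if and only if $K_*/h\to0$. In the balanced setting,*
$$K_*=c_*\sigma\sqrt m,\qquad c_*=\max_{s>0}\frac{2s}{\sqrt{e^s-1}}=1.609\ldots$$

The window in [1, Eq. (3)] has order $\sigma^{1/2}$ when its tuning constants are fixed. In the balanced setting with fixed outcome variance, $\sigma\asymp\sqrt{m/N}$. At that resolution, nominal coverage is therefore attainable exactly when $m=o(N^{1/3})$. Identification in the sense of (2) remains possible over the much larger range $m\log^4m=o(N)$.

Call a rule *rank-respecting* if its output always has the form $\{j:\hat\tau_j\ge\hat c\}$. The cut-off $\hat c$ may be randomized and may depend on the data in any way.

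**Theorem 3 (Cost of respecting the ranking).** *Consider the balanced setting with known $\sigma$, under Assumption 1. Suppose $m\to\infty$ and $\sigma\sqrt m/h\to\rho\in(0,\infty)$. Every rank-respecting rule with resolution $h$ has $\limsup\mathcal C\le\Psi(2\rho)$, and some such rule has $\mathcal C\to\Psi(2\rho)$.*

Since $c_*<2$, an optimal rule must sometimes violate the ranking, even when all subgroups have the same size and precision.

## 6 Numerical illustration

Table 1 evaluates the limiting formulas and involves no simulation. To reach a given coverage, the best rank-respecting rule needs a window about 24% wider than Algorithm 2 does.

**Table 1.** Limiting worst-case coverage of the 95% interval in the balanced setting as $m\to\infty$.

| $h/(\sigma\sqrt m)$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Nonrandom window (Section 3) | 0 | 0 | 0 | 0 |
| Best rank-respecting rule | 0.021 | 0.484 | 0.830 | 0.921 |
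| Algorithm 2 (optimal) | 0.104 | 0.637 | 0.873 | 0.931 |

## 7 Discussion

We have determined when merged subgroups can be analyzed as a prespecified population. The result has three limitations.

First, it concerns the interval (1). Methods that change the estimator, such as Gaussian data splitting [13], can remain valid at finer resolutions. Corollary 1 identifies when some correction becomes unavoidable.

Second, the theorems are asymptotic and assume normal outcomes. Proposition 1 below extends the guarantee for Algorithm 2 to independent, approximately normal estimates. We have not tuned $\eta$ for finite samples.

Third, we have imposed no treatment budget. Theorem 2 still holds under one. The proof of Theorem 1 also applies to any fixed feasible allocation, with $K_*$ replaced by $K(\sigma)\le K_*/\sqrt\delta$. The threshold in Corollary 1 therefore survives any budget that admits a feasible allocation. The exact coverage curve under a binding budget remains open.

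## References

[1] Y. Li, J. Wang and W. Wei. Dynamic subgroup identification in covariate-adjusted response-adaptive randomization experiments. *NeurIPS*, 2024.

[2] S. S. Gupta. On some multiple decision (selection and ranking) rules. *Technometrics*, 1965.

[3] M. Xie, K. Singh and C.-H. Zhang. Confidence intervals for population ranks in the presence of ties and near ties. *JASA*, 2009.

[4] B. Claggett, M. Xie and L. Tian. Meta-analysis with fixed, unknown, study-specific parameters. *JASA*, 2014.

[5] W. Wei, Y. Zhou, Z. Zheng and J. Wang. Inference on the best policies with many covariates. *Journal of Econometrics*, 105460, 2023.

[6] S. Zhao, D. Witten and A. Shojaie. In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statistical Science*, 2021.

[7] H. Leeb and B. M. Pötscher. Model selection and inference: facts and fiction. *Econometric Theory*, 2005.

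[8] I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, 2024.

[9] T. Zrnic and W. Fithian. A flexible defense against the winner's curse. *Annals of Statistics*, 2025.

[10] K. Shi and R. F. Barber. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.

[11] L. F. Leon and K. M. Anderson. Inference for standard trial estimands after data-driven subgroup discovery. arXiv:2609.38361, 2026.

[12] X. Tian and J. Taylor. Selective inference with a randomized response. *Annals of Statistics*, 2018.

[13] D. García Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.

[14] S. Bakshi, L. Gao, Z. Gao and S. Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.

[15] T. Zrnic and M. I. Jordan. Post-selection inference via algorithmic stability. *Annals of Statistics*, 2023.

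[16] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 2020.

[17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

[18] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[19] C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 1945.

# Technical Appendix

## A Notation and auxiliary results

The letter $C$ denotes constants independent of $N$, $G$ denotes a standard normal variable, and $d_2$ is the quadratic Wasserstein distance.

We generate the outcomes in each subgroup and arm by reading successive terms of an i.i.d. sequence. Summing chi-square tail bounds over the $2m$ sequences and all sample sizes at least $\delta n_j$ gives, under Assumption 1,
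$$\max_j|\hat\sigma_j/\sigma_j-1|=o_p(1),\tag{4}$$
uniformly over $\mu$ and feasible designs.

For $0\le\epsilon<1$, we have $e^{\epsilon s}/(e^s-1)\le1/(e^{(1-\epsilon)s}-1)$. Hence, for every $\theta>0$,
$$\sum_j\sigma_j^2\psi(\theta p_j)e^{\epsilon\theta p_j}\le\frac{K(\sigma)^2}{4(1-\epsilon)^2}.\tag{5}$$

**Proposition 1.** *Let $\hat\tau_j=\tau_j+\sigma_j\xi_j$, where the $\sigma_j$ are nonrandom and $\sigma_{\max}\log m/h\to0$. Suppose the $\xi_j$ are independent and centered, with laws not depending on $\tau$, and that $\mathbb Ee^{|\xi_j|/C}\le C$ and $\max_jd_2(\xi_j,G)\to0$. With $\hat\sigma_j=\sigma_j$, Algorithm 2 has resolution $h$ and coverage at least $\Psi(K(\sigma)/h)-o(1)$, uniformly in $\tau$.*

For the converse results, take $h=1$ and use the following construction. Choose $\theta>0$, a subgroup $j_0$, and a set $J$ not containing $j_0$. Put $s_j=\theta p_j$ and $\omega_j=s_j\sigma_{*j}^2$. For $j\in J$, let $\pi_j$ be a positive, continuously differentiable density on $[0,1]$, and let $\ell_j=-\pi_j'/\pi_j$. Assume
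$$\max_{j\in J\cup\{j_0\}}s_j\le C,\qquad\sum_{j\in J}\omega_j\le C,\qquad\max_{j\in J}\|\ell_j\|_\infty\le C.\tag{6}$$
Define a product prior by setting $\tau_{j_0}=1$, drawing $\tau_j\sim\pi_j$ for $j\in J$, setting all other effects to $0$, and drawing $\mu_{j0}\sim\mathcal N(0,L^2)$. Here $L=L_N$ is sufficiently large, as specified in Appendix D.

Let $\mathcal D$ consist of the data and all random numbers used by the procedure. With $S=\hat{\mathcal T}\cap J$, define
$$T^2=\sum_{j\in S}s_j^2\sigma_j^2,\qquad M=\sum_{j\in S}s_j\sigma_j^2\,\mathbb E[\ell_j(\tau_j)\mid\mathcal D]+\sum_{j\in J}\omega_j\pi_j(1).$$

**Lemma 1.** *Suppose Assumptions 1 and 2 and (6) hold, the design is feasible, and the rule has resolution $1$. If $M\ge\max\{bT,b'\}-o_p(1)$ under this prior for constants $b,b'>0$, then $\limsup\mathcal C\le\Psi(b)$.*

## B Proof of Proposition 1

Rescale so that $h_0=1$, and write $K=K(\sigma)$. Then $\eta\to0$, $h\to1$, $h\le2$, and eventually $\sigma_{\max}\log m=\eta^3h$. No bound below depends on $\tau$.

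**Step 1 (Resolution).** By union bounds, with probability tending to one,
$$\max_j|\hat\tau_j-\tau_j|\le\eta h/4,\qquad \max_j\sigma_{\max}E_j/\eta\le\eta h.$$
On this event, every best subgroup has $\hat\tau_j>R$, so $y_j>1$. Every subgroup with $\tau_j\le\tau_{\max}-h$ has
$$\hat\tau_j+\sigma_{\max}E_j/\eta-R\le-h+3.5\eta h<-h_0,$$
so $y_j<0$. This proves (2).

Define $R_0$ in the same way as $R$, using $\tau_{\max}$ in place of $\max_j\hat\tau_j$. The random shift of the grid gives
$$\mathbb P(R\ne R_0)\le\frac{\mathbb E\max_j|\hat\tau_j-\tau_j|}{\eta h}\le C\eta^2.$$
We may therefore replace $R$ by $R_0$ and condition on $U_0$. Membership of $j$ in $S(\theta)$ now depends only on $(\xi_j,E_j,U_j)$. The stopping index $\hat k$ is finite outside an event of vanishing probability, which we disregard.

**Step 2 (Law of the retained errors).** Let $q_{jk}(u)=\mathbb P(j\in S(\theta_k)\mid\xi_j=u)$ and $\bar q_{jk}=\mathbb Eq_{jk}(\xi_j)>0$.

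The sets $S(\theta_k)$ decrease in $k$. Hence $\{\hat k=k,\hat{\mathcal T}=S\}$ is the intersection of $\{S\subseteq S(\theta_k)\}$ with an event determined by the subgroups outside $S$. Given $\hat k=k$ and $\hat{\mathcal T}=S$, the errors $(\xi_j)_{j\in S}$ are therefore independent. Their laws $P_{jk}$ have densities $q_{jk}/\bar q_{jk}$ with respect to the original laws $P_j$.

Fix $j$ and $k$, and write $s=\theta_kp_j$, $w=\sigma_js$, $a=1/(e^s-1)$ and $\lambda=\sigma_{\max}/\eta$. The nondecreasing function $F(y)=\mathbb Eg_s(y+\lambda E_j)$ satisfies $F'=(F-g_s)/\lambda\le F/\lambda$. It also satisfies $F'\le s(F+a)$, because $g_s'\le s(g_s+a)$ almost everywhere. Since $q(u)=F(\text{constant}+\sigma_ju)$,
$$0\le q'\le\min\{\eta q,\;w(q+a)\}.\tag{7}$$
Eventually $\mathbb E|\xi_j|\le1$, so (7) and Jensen's inequality yield
$$\frac{e^{-\eta|u|}}{\mathbb Ee^{\eta|\xi_j|}}\le\frac{q(u)}{\bar q}\le e^{\eta(1+|u|)}.\tag{8}$$
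A maximal coupling gives $d_2^2(P_{jk},P_j)\le2\int u^2|dP_{jk}-dP_j|$. By (8) and the exponential moment bound,
$$\sup_{j,k}d_2(P_{jk},G)\to0.\tag{9}$$

The mean of $P_{jk}$ is $\beta_{jk}=\mathbb E[\xi_j\{q(\xi_j)-q(0)\}]/\bar q$. Put $\gamma=\max_j\mathbb E[\xi_j^2e^{\eta(1+|\xi_j|)}]$, which tends to $1$. Then (7) and (8) give $0\le\beta_{jk}\le\gamma\min\{\eta,w+wa/\bar q\}$. Restoring subscripts,
$$0\le w_{jk}\beta_{jk}\le\gamma(w_{jk}^2+r_{jk}),\qquad r_{jk}=\min\Big\{\eta w_{jk},\frac{\sigma_j^2\psi(s_{jk})}{\bar q_{jk}}\Big\}.\tag{10}$$

**Step 3 (A bound at every index).** Let
$$Q_k=\sum_{j\in S(\theta_k)}r_{jk},\qquad A_k=\sum_j\sigma_j^2\psi(s_{jk})e^{\eta s_{jk}},\qquad A=\frac{K^2}{4(1-\eta)^2}.$$
By (5), $A_k\le A$. Since $\psi(s)e^{\eta s}\le C\min(s,1/s)$ and the grid is geometric, $\sum_kA_k\le Cm\sigma_{\max}^2/\eta$.

Take $t=1/\sigma_{\max}$, so that $tr_{jk}\le\eta s_{jk}$. Independence and $e^x-1\le xe^x$ give
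$$\log\mathbb Ee^{tQ_k}\le\sum_j\bar q_{jk}(e^{tr_{jk}}-1)\le tA_k.$$
Apply Markov's inequality to $e^{tQ_k}-1$ and use $t\eta^2\ge(\log m)/(2\eta)$:
$$\mathbb P\big(\sup_kQ_k>A+\eta^2\big)\le\sum_k\frac{e^{tA_k}-1}{e^{t(A+\eta^2)}-1}\le\frac{t\sum_kA_k}{e^{t\eta^2}-1}\le\frac{Cm}{m^{1/(2\eta)}-1}\to0.\tag{11}$$

**Step 4 (Coverage).** Let $T^2=\sum_{j\in\hat{\mathcal T}}w_{j\hat k}^2$. The sequence $\theta_k\hat W(S(\theta_k))$ starts at or below $\kappa$ and grows by a factor of at most $1+\eta$ per step. Hence $\kappa\le T\le(1+\eta)\kappa$.

The standardized merged error is $Z=T^{-1}\sum_{j\in\hat{\mathcal T}}w_{j\hat k}\xi_j$. Given $(\hat k,\hat{\mathcal T})$, couple each retained error optimally with a standard normal variable, independently across $j$. The centered coupling errors are independent, and the squared weights sum to one. By (9),
$$Z=G+B+o_p(1),\qquad B=T^{-1}\sum_{j\in\hat{\mathcal T}}w_{j\hat k}\beta_{j\hat k},$$
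with $G$ independent of $B$. Since $A+\eta^2\le\kappa^2/(1-\eta)^2$, (10) and (11) imply that with probability tending to one,
$$0\le B\le\gamma\Big(T+\frac{A+\eta^2}T\Big)\le(1+o(1))(K+2\eta).$$
The coverage is $\mathbb E\Psi(B)+o(1)\ge\Psi(K/h)-o(1)$. ∎

## C Proof of Theorem 1

Fix possible final counts $(n_{jd})$. The event that Algorithm 1 chooses these counts depends only on differences among the first $n_{jd}$ terms of each outcome sequence. The same holds for all the sample variances. For normal samples, these differences are independent of the sample means. Given the counts and sample variances, the $\hat\tau_j$ are therefore independent $\mathcal N(\tau_j,\sigma_j^2)$ variables. The law of the conditioning variables does not depend on $\mu$.

The first-stage variances are uniformly consistent by the argument for (4). Rounding the counts changes $\sigma_j^2$ by a factor $1+O(1/n_j)$. Thus $\sigma_j/\sigma_{*j}$ and $\hat\sigma_j/\sigma_j$ tend to one in probability, uniformly in $j$. Since $K$ is monotone and homogeneous, $K(\hat\sigma)/K_*\to1$ in probability.

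Apply Proposition 1 conditionally, with scales $\hat\sigma_j$ and errors $(\hat\tau_j-\tau_j)/\hat\sigma_j$. ∎

## D Proof of Lemma 1

It suffices to bound the coverage averaged over the prior. By (6), $T$ is bounded, and the $\pi_j$ are uniformly bounded above and away from zero.

**Step 1 (Posterior).** Let $\bar Y_{jd}$ denote the sample means, and set
$$\lambda_j=\frac{L^2}{L^2+v_{j0}/n_{j0}},\qquad\tilde\tau_j=\bar Y_{j1}-\lambda_j\bar Y_{j0},\qquad\tilde\sigma_j^2=\frac{v_{j1}}{n_{j1}}+\lambda_j\frac{v_{j0}}{n_{j0}}.$$
The assignment probabilities do not involve $\mu$ and cancel in Bayes' formula. Integrating out the control means shows that, under any design, the effects $(\tau_j)_{j\in J}$ are independent given $\mathcal D$, with densities
$$f_j(t)\propto\pi_j(t)\,\phi\big((\tilde\tau_j-t)/\tilde\sigma_j\big),\qquad0\le t\le1.$$

Doob's maximal inequality and $\delta n_j\le n_{jd}\le n_j$ give $\mathbb E_\mu(\bar Y_{jd}-\mu_{jd})^4\le Cv_{jd}^2/n_j^2$. For fixed $N$, we have $1-\lambda_j=O(L^{-2})$, and the fourth-moment norm of $\bar Y_{j0}$ given $\tau$ is $O(L)$. We can therefore choose $L$ so large that, for all $j$ and $\tau$,
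$$|\tilde\sigma_j/\sigma_j-1|\le1/N,\qquad \mathbb E[(\tilde\tau_j-\hat\tau_j)^4\mid\tau]^{1/4}\le\sigma_{*j}/(mN).\tag{12}$$
In particular, $\xi_j=(\tilde\tau_j-\tau_j)/\tilde\sigma_j$ satisfies $\mathbb E[\xi_j^4\mid\tau]\le C$.

**Step 2 (Posterior bias).** Integrating $f_j'$ over $[0,1]$ gives
$$\mathbb E[\tilde\tau_j-\tau_j\mid\mathcal D]=\tilde\sigma_j^2\big\{\mathbb E[\ell_j(\tau_j)\mid\mathcal D]+f_j(1)-f_j(0)\big\}.\tag{13}$$
The ratio $f_j(t)/\pi_j(t)$ is the likelihood ratio of the law of $\mathcal D$ given $\tau_j=t$ to its marginal law. A subgroup with $\tau_j=1$ is best, and one with $\tau_j=0$ is worse by $h$. Thus (2) implies, uniformly in $j\in J$,
$$\begin{aligned}\mathbb E[f_j(1)\mathbb 1(j\notin S)]&=\pi_j(1)\,\mathbb P(j\notin S\mid\tau_j=1)=o(1),\\ \mathbb E[f_j(0)\mathbb 1(j\in S)]&=\pi_j(0)\,\mathbb P(j\in S\mid\tau_j=0)=o(1).\end{aligned}\tag{14}$$
For $i\neq j$, posterior independence makes $f_i(1)f_j(1)/\{\pi_i(1)\pi_j(1)\}$ the likelihood ratio given $\tau_i=\tau_j=1$, so it has mean one. The variables $f_j(1)$ are therefore uncorrelated, with means $\pi_j(1)$, even under adaptive allocation.

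To bound their variances, put $y=(\tilde\tau_j-1)/\tilde\sigma_j$. On the interval of length $\tilde\sigma_j/(1+|y|)$ ending at $1$, we have $f_j\ge f_j(1)/C$. Hence $f_j(1)\le C(1+|y|)/\tilde\sigma_j$. Since $y=\xi_j$ when $\tau_j=1$,
$$\mathbb Ef_j(1)^2=\pi_j(1)\,\mathbb E[f_j(1)\mid\tau_j=1]\le C/\sigma_{*j}.$$
It follows that
$$\operatorname{Var}\sum_{j\in J}\omega_jf_j(1)\le C\sum_{j\in J}\omega_j^2/\sigma_{*j}\le C\bar\sigma\to0.$$
Multiply (13) by $s_j$ and sum over $S$. Using this variance bound, (14), and $(1-o(1))\omega_j\le s_j\tilde\sigma_j^2\le C\omega_j$, we obtain
$$M':=\mathbb E\Big[\sum_{j\in S}s_j(\tilde\tau_j-\tau_j)\,\Big|\,\mathcal D\Big]\ge M-o_p(1).\tag{15}$$

**Step 3 (Posterior fluctuation).** Let $\Delta_j$ be the $d_2$ distance between the law of $\xi_j$ given $\mathcal D$ and $\mathcal N(0,1)$. The event $\tilde\tau_j\in[\sqrt{\bar\sigma},1-\sqrt{\bar\sigma}]$ has probability tending to one, uniformly in $j\in J$. On this event, the conditional density of $\xi_j$ is proportional to $\phi(u)e^{O(\bar\sigma|u|)}$, restricted to an interval containing $|u|\le1/(C\sqrt{\bar\sigma})$. Thus $\Delta_j=o(1)$ there. Since $\mathbb E\Delta_j^4\le C$, we get $\max_{j\in J}\mathbb E\Delta_j^2\to0$.

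Given $\mathcal D$, couple the $\xi_j$ optimally and independently with standard normal variables. The weighted sum of the centered coupling errors has second moment at most $C\sum_{j\in J}\omega_j\mathbb E\Delta_j^2\to0$. Together with (12), this gives
$$\sum_{j\in S}s_j(\hat\tau_j-\tau_j)=TG+M'+o_p(1),\tag{16}$$
where $G$ is independent of $\mathcal D$.

**Step 4 (Coverage).** The interval covers its target exactly when
$$\Big|\sum_{j\in\hat{\mathcal T}}s_j(\hat\tau_j-\tau_j)\Big|\le z\Big(\sum_{j\in\hat{\mathcal T}}s_j^2\hat\sigma_j^2\Big)^{1/2}.$$
By (2), $\hat{\mathcal T}\subseteq J\cup\{j_0\}$ with probability tending to one. The index $j_0$ contributes $o_p(1)$ to each side.

Fix a small $\epsilon>0$. By (4), (15) and (16), outside an event of vanishing probability, coverage implies
$$|TG+M'|\le zT+\epsilon^2,\qquad M'\ge\max\{bT,b'\}-\epsilon^2.$$
Condition on $\mathcal D$. If $T\ge\epsilon$, the probability that both inequalities hold is at most $\mathbb P(|G+b-\epsilon|\le z+\epsilon)$. If $T<\epsilon$, it is at most $\mathbb P(\epsilon|G|\ge b'-2\epsilon^2-z\epsilon)$. As $\epsilon\downarrow0$, these bounds tend to $\Psi(b)$ and $0$, respectively. ∎

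## E Proof of Theorem 2

Rescale so that $h=1$, and pass to a subsequence along which $K_*\to\rho\in[0,\infty]$.

**Case $0<\rho<\infty$.** Let $\theta$ attain the supremum defining $K_*$. Such a $\theta$ exists because the sum in (3) is continuous and vanishes at $0$ and $\infty$. Fix $\Lambda$ with $4e^{-\Lambda/2}<1$. By (5) with $\epsilon=1/2$,
$$\sum_{j:s_j>\Lambda}\sigma_{*j}^2\psi(s_j)\le e^{-\Lambda/2}K_*^2.$$
The set $\{j:s_j\le\Lambda\}$ is therefore nonempty. Choose $j_0$ in it, and let $J$ consist of its other members.

Take $\pi_j(t)\propto e^{-s_jt}$. Then $\ell_j=s_j$ and $\pi_j(1)=s_j/(e^{s_j}-1)$. Condition (6) holds because $s\le e^\Lambda\psi(s)$ for $s\le\Lambda$. With $b=\rho\sqrt{1-4e^{-\Lambda/2}}$,
$$M=T^2+\sum_{j\in J}\sigma_{*j}^2\psi(s_j)\ge T^2+\frac{b^2}4-o(1)\ge\max\Big\{bT,\frac{b^2}4\Big\}-o(1).$$
Lemma 1 gives $\limsup\mathcal C\le\Psi(b)$. Now let $\Lambda\to\infty$.

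**Case $\rho=\infty$.** For any fixed $r>0$, the rule also has the coarser resolution $K_*/r$, which satisfies Assumption 2. The first case gives $\limsup\mathcal C\le\Psi(r)$. Let $r\to\infty$.

**Case $\rho=0$.** Give all $2m$ means independent $\mathcal N(0,L^2)$ priors. For fixed $N$, as $L\to\infty$, the posterior law of $((\hat\tau_j-\tau_j)/\sigma_j)_{j\le m}$ converges to $\mathcal N(0,I_m)$ in total variation, in probability. Choose $L=L_N$ large enough and use (4). The average coverage is then $1-\alpha+o(1)=\Psi(0)+o(1)$. ∎

## F Proof of Theorem 3

Set $h=1$. Assumption 2 holds because $\sigma\asymp m^{-1/2}$.

**Step 1 (Impossibility).** Fix $\zeta>0$. In Lemma 1, take $\theta=m$, $j_0=1$, $J=\{2,\dots,m\}$, and the common density
$$\pi(t)=\frac{2(1+\zeta-t)}{1+2\zeta}.$$
Condition (6) holds. The function $\ell=-\pi'/\pi$ is Lipschitz and $\sigma\to0$, so $\mathbb E\big|\mathbb E[\ell(\tau_j)\mid\mathcal D]-\ell(\tau_j)\big|\to0$ uniformly in $j$.

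Let $u$ be the cut-off $\hat c$ clipped to $[0,1]$. Since $\max_j|\hat\tau_j-\tau_j|=o_p(1)$, the uniform law of large numbers over intervals gives
$$T^2=\rho^2\int_u^1\pi+o_p(1),\qquad M=\rho^2\Big\{\int_u^1\ell\pi+\pi(1)\Big\}+o_p(1)=\rho^2\pi(u)+o_p(1).$$
Moreover, $\int_u^1\pi\le(1+2\zeta)\pi(u)^2/4$. Lemma 1 therefore applies with $b=2\rho/\sqrt{1+2\zeta}$ and $b'=\rho^2\pi(1)$. Letting $\zeta\downarrow0$ proves the first claim.

**Step 2 (A matching rule).** Let $S_c=\{j:\hat\tau_j\ge c\}$ and $H(c)=|S_c|$, and define
$$\hat\nu(c)=(\log m)\{H(c)-H(c+\sigma/\log m)\},\qquad\hat b(c)=\frac{\hat\nu(c)}{\sqrt{\max\{H(c),1\}}}.$$
Compute $R$ and $h_0$ as in Algorithm 2, using $\sigma$. Draw $c$ from $I=[R-h_0,R]$ with density proportional to $(2\rho+\zeta-\hat b(c))_+$, or uniformly if this function has integral zero. Return $S_c$.

Step 1 of Appendix B shows that this rule has resolution $1$. It also allows us to replace $R$ by $R_0$ and condition on $U_0$.

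**Step 3 (Nonrandom cut-offs).** For $c\in I$, put
$$x_j=\frac{c-\tau_j}\sigma,\qquad\bar H(c)=\mathbb EH(c)\ge\frac12,\qquad\nu(c)=\sum_j\phi(x_j),\qquad b(c)=\frac{\nu(c)}{\sqrt{\bar H(c)}}.$$
Since $\nu=-\sigma\bar H'$,
$$\int_Ib(c)\,dc\le2\sigma\sqrt m.\tag{17}$$
Call $c$ *regular* if $\bar H(c)\ge m^{1/4}$ or $\nu(c)\le m^{-1/8}$. The integral of $\nu$ over $\{\bar H<m^{1/4}\}$ is at most $\sigma m^{1/4}$. Hence the irregular points have measure at most $\sigma m^{3/8}\to0$.

Let $S_c^0=\{j:\tau_j\ge c\}$, which is nonempty, and let $V=\sum_{S_c}\xi_j-\sum_{S_c^0}\xi_j$. The $j$th term of $V$ has mean $\phi(x_j)$ and second moment at most $(|x_j|+2)\phi(x_j)$. Splitting the sums at $|x_j|=3\sqrt{\log m}$ gives
$$\mathbb EV=\nu,\qquad\operatorname{Var}V\le C\nu\sqrt{\log m}+C/m,\qquad\mathbb E\hat\nu=(1+o(1))\nu+O(1/m).$$
We also have
$$\operatorname{Var}\hat\nu\le(\log m)\,\mathbb E\hat\nu,\qquad\operatorname{Var}H\le\bar H,\qquad\mathbb E|S_c\triangle S_c^0|\le2\nu.$$

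These bounds yield two conclusions, uniformly over $\tau$ and regular $c$:

- $\hat b(c)=b(c)+o_p(1+b(c))$.
- If $b(c)\le2\rho+\zeta$, the standardized error of $S_c$ is $G+b(c)+o_p(1)$, where $G=|S_c^0|^{-1/2}\sum_{S_c^0}\xi_j$.

When $\bar H\ge m^{1/4}$, both follow from Chebyshev's inequality. When $\nu\le m^{-1/8}$, we have $b=o(1)$, $\hat b=o_p(1)$ and $\mathbb P(S_c=S_c^0)\to1$.

**Step 4 (The selected cut-off).** By (17), $\int_I(2\rho+\zeta-b)_+\ge\zeta-o(1)$. By the first conclusion of Step 3,
$$\mathbb E\int_I\big|(2\rho+\zeta-\hat b)_+-(2\rho+\zeta-b)_+\big|\to0.$$
The selected cut-off can thus be coupled to agree, with probability tending to one, with a cut-off that is independent of the data and has density proportional to $(2\rho+\zeta-b)_+$. That cut-off satisfies $b(c)\le2\rho+\zeta$. Its density is bounded, so it is regular with probability tending to one.

The second conclusion of Step 3 and (4) now give $\mathcal C\ge\Psi(2\rho+\zeta)-o(1)$. Letting $\zeta\downarrow0$ sufficiently slowly with $N$ completes the proof. ∎
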